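\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\labelindent\relax
\usepackage{amsmath,amssymb,cite,enumitem}

\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(\textbf{#1}.)}}
\newcommand{\remend}{\unskip\hfill\hbox{$\bullet$}}
\renewenvironment{proof}{\textit{Proof:} }{\unskip\hfill\hbox{$\blacksquare$}\par}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{remark}[theorem]{\textbf{Remark}}

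\title{\LARGE \bf Network Formation Games for Centrality Maximization:\\
Which Influence Measures Guarantee an Equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study games in which every agent chooses the weights of its outgoing links to maximize its own centrality, and we ask which centralities guarantee a pure Nash equilibrium. We give three characterizations. The first covers the continuous, monotone measures on loopless networks that depend only on what an agent can reach and that satisfy growth and first-order regularity conditions. Such a measure guarantees an equilibrium under all compact allocation constraints if and only if it is a feedback centrality, that is, a function of the agent's link weights and its neighbors' centralities. The other two concern divisible budgets on arbitrary topologies, with self-loops allowed, and centralities $\sum_k a_k\A^k\one$ with $a_k\ge0$ and $a_1>0$. Equilibria always exist if and only if $a_2,a_3,\ldots$ is geometric, as for Katz centrality. For every other sequence, deciding existence is NP-hard. Constant-factor approximate equilibria in which all budgets are spent always exist if and only if the series is a polynomial, or its partial sums at a finite radius of convergence satisfy a doubling condition. In particular, no constant factor suffices for total communicability.
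\end{abstract}

\begin{keywords}
Network formation games, Centrality maximization, Feedback centrality, Existence of equilibria.
\end{keywords}

\section{INTRODUCTION}

A model in which agents form links to gain influence must say how influence is measured. Many measures are in use, including Katz centrality~\cite{Katz}, total communicability~\cite{BK}, diffusion centrality~\cite{BCDJ}, decay centrality~\cite{JW} and the expected size of a cascade~\cite{KKT}. Balaji, Wankhede and Tallapragada~\cite{BWT} recently found that Katz centrality gives an unusually orderly game. An agent that improves its own score lowers nobody else's, a property they call \emph{mutual reinforcement}. All equilibria have the same centralities, and sequential best response dynamics (BRD) approach them. One would like to know whether these conclusions describe influence-seeking in general or only this measure. In this work, we show that mutual reinforcement is \emph{necessary} for guaranteed existence of equilibria within a large nonparametric class of measures. We also determine the walk-based centralities for which the game of~\cite{BWT} always has exact, or approximate, equilibria.

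\subsubsection*{Literature review}
Existence has mostly been studied for one centrality at a time. Equilibria exist for Katz centrality~\cite{BWT}, and the PageRank game of~\cite{CCCF} is a potential game. Nonuniform budgeted games based on distances~\cite{LPRST} or on betweenness~\cite{BCTZZ} may have no pure equilibrium, and deciding existence is NP-hard. The paper~\cite{ACHR} treats a class of walk-based centralities with linear link costs and shows that equilibria are core-periphery networks. The work~\cite{FCL} gives sufficient conditions for existence in weighted network games, based on quasiconcavity. We know of no earlier characterization of the centralities that guarantee an equilibrium.

Axiomatic treatments of centrality include~\cite{BJT,WS18,WS21,Sadler}. They take some form of recursion as an axiom, or describe measures that are recursive by definition. Here recursion is derived from a strategic requirement. The closest results in spirit characterize the cost sharing rules~\cite{GMW} and the congestion cost functions~\cite{HK} that guarantee pure equilibria. The special role of recursion and of geometric weights has a classical counterpart in intertemporal choice~\cite{Strotz,Koopmans}.

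Our constructions borrow three known devices: an odd ring of conflicting route preferences~\cite{GSW}, the encoding of kernels by pure equilibria, as in directed public goods games~\cite{PP}, and the payoff of the absent-minded driver~\cite{PR}.

\subsubsection*{Contributions}
\begin{enumerate}
\item For measures satisfying Assumptions~\ref{sa1}--\ref{sa3} below, guaranteed existence, mutual reinforcement and the feedback form are equivalent (Theorem~\ref{thm:general}). No formula for the measure is assumed. Either some $2\times2$ game has no equilibrium, or in every game the equilibria maximize all centralities at once and attract BRD.

\item In the budget game of~\cite{BWT}, a walk-based centrality with $a_1>0$ guarantees an equilibrium if and only if its coefficients are geometric from $a_2$ on. For each other such centrality, existence is NP-hard to decide (Theorem~\ref{thm:exact}).

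\item In the same class, we find exactly when constant-factor approximate equilibria with spent budgets are guaranteed (Theorem~\ref{thm:approx}). When they are not, three strategic agents suffice to defeat any given factor. \remend
\end{enumerate}

\subsubsection*{Notation}
Bold letters denote vectors and matrices, and inequalities between them are entrywise. We write $\zero$ and $\one$ for the vectors of zeros and ones, $\rho(\A)$ for the spectral radius, and $1\{\cdot\}$ for an indicator. A \emph{sink} is an agent without outgoing links. To \emph{scale down} a row is to multiply it by a factor in $[0,1)$. \remend

\section{Modeling and Problem Setup}

\subsubsection*{Networks and games}
A \emph{network} on a finite set of agents is a nonnegative matrix $\A=(w_{ij})$. Its row $\w_i$ is the \emph{allocation} of agent $i$, and $\w_{-i}$ denotes the other rows. A centrality assigns a number $c_i(\A)$ to each agent, and $\cc(\A)$ is the vector of these numbers. In a \emph{game}, agent $i$ chooses $\w_i$ from a nonempty compact set $\K_i$ and receives $c_i(\A)$. The centrality must be defined at every profile. An \emph{equilibrium} is a pure Nash equilibrium. Under \emph{BRD}, one agent at a time switches to a best response, and every agent is selected infinitely often.

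\subsubsection*{Influence measures}
Fix $R\in(0,\infty]$. A network is \emph{admissible} if it has no self-loops and $\rho(\A)<R$. The \emph{rooted network} $[\A,i]$ is the weighted subnetwork reachable from $i$ along positive links, with root $i$, taken up to isomorphism. To \emph{pad} agent $i$ by $t\ge0$ is to give it $\lfloor t\rfloor$ links of weight $1$ and one link of weight $t-\lfloor t\rfloor$, all to new sinks. An \emph{influence measure} is a centrality on admissible networks with the following properties.

\begin{enumerate}[label=\textbf{(SA\arabic*)},wide=\parindent]
\item\label{sa1} \thmtitle{Locality} The value $c_i(\A)$ depends only on $P=[\A,i]$ and is also written $c(P)$. It is $0$ at a sink. \remend

\item\label{sa2} \thmtitle{Monotonicity and growth} The value $c_i$ is continuous and nondecreasing in the weights. It falls strictly if a nonzero row $\w_i$ is scaled down. It tends to infinity if $i$ is padded by $t\to\infty$. \remend

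\item\label{sa3} \thmtitle{Weak links have a marginal value} Let $\X,\Y$ be admissible networks on disjoint sets of agents, and let $P=[\X,i]$ and $Q=[\Y,l]$. Add a link of weight $\eps$ from $i$ to $l$. As $\eps\downarrow0$,
\[
c_i=c(P)+\eps\,m(P,Q)+o(\eps)
\]
for some number $m(P,Q)$. The same expansion holds if one link of weight $\eps$ from $\Y$ to $\X$ is also added. The number $m(P,[\Y,l])$ is continuous in $\Y$, and it falls strictly if a nonzero row $l$ is scaled down. \remend
\end{enumerate}

The last clause says that a link is worth more when its target is better connected. Given~\ref{sa1}, Assumption~\ref{sa3} holds whenever $c$ is twice continuously differentiable and $\partial^2c_i/\partial w_{il}\partial w_{lj}>0$ for distinct $i,l,j$. It also holds for some nonsmooth measures; see Section~\ref{sec:examples}. Assumption~\ref{sa1} excludes measures based on incoming links, such as PageRank.

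We call $c$ \emph{mutually reinforcing} if, whenever $\A$ and $\A'$ agree outside row $i$,
\[
c_i(\A)\le c_i(\A')\ \Longrightarrow\ \cc(\A)\le\cc(\A').
\]
We call $c$ a \emph{feedback centrality} if $c_i(\A)$ is a fixed function of the multiset of pairs $(w_{ij},c_j(\A))$ with $w_{ij}>0$.

\subsubsection*{Walk-based centralities and budget games}
Let $f(z)=\sum_{k\ge1}a_kz^k$ have radius of convergence $R\in(0,\infty]$. We always assume $a_1>0$ and $a_k\ge0$. The associated \emph{walk-based centrality} is
\begin{equation}\label{eq:walk}
\cc(\A)=f(\A)\one=\sum_{k\ge1}a_k\A^k\one .
\end{equation}
Katz centrality has $a_k=\delta^k$, and diffusion centrality truncates this sequence. Total communicability, without its constant term, has $a_k=1/k!$.

A \emph{budget game}~\cite{BWT} is given by budgets $B_i\in(0,R)$ and an underlying digraph with nonempty out-neighborhoods $\mathcal N_i$. Self-loops are allowed here. The set $\K_i$ consists of all $\w_i\ge\zero$ supported on $\mathcal N_i$ with $\one^\top\w_i\le B_i$. Since $a_1>0$, an allocation that leaves part of the budget unspent is strictly dominated. For $\kappa\ge1$, a \emph{$\kappa$-equilibrium} is a profile in which all budgets are spent and no agent can multiply its centrality by more than $\kappa$ by changing its allocation.

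\subsubsection*{Objectives}
We seek the influence measures for which every game has an equilibrium. We then seek the series $f$ for which every budget game has an equilibrium, or a $\kappa$-equilibrium with $\kappa$ depending only on $f$. Budget games need separate arguments, because their convex strategy sets do not let us force a choice between two prescribed allocations.

\section{Analysis of Games with General Influence Measures}

Throughout this section, $c$ is an influence measure. A \emph{$2\times2$ game} is a game in which two agents have two allocations each and all others have one. A \emph{tie with mover $j$} is a pair $(\Y,\Y')$ of admissible networks that agree outside row $j$ and satisfy $c_j(\Y)=c_j(\Y')$. For rooted networks $P$ and $Q$, let $\Sigma(P,Q)$ be the set of numbers
\[
m(P,[\Y',l])-m(P,[\Y,l]),
\]
where $(\Y,\Y')$ is any tie whose mover $j$ has $[\Y,j]=Q$, and $l$ is any agent of $\Y$. This set records how an outside observer $P$ values changes to which the mover is indifferent. We note that
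\begin{equation}\label{eq:glue}
c(Q')=c(Q)\ \Rightarrow\ m(P,Q')-m(P,Q)\in\Sigma(P,Q).
\end{equation}
Indeed, identify the roots of disjoint copies of $Q$ and $Q'$, and let the common root use either of its two rows. Both resulting matrices are block triangular and admissible, and they form a tie by~\ref{sa1}.

\begin{lemma}\label{lem:pennies}
\thmtitle{Two observers cannot disagree in sign}
Suppose that every $2\times2$ game has an equilibrium. If $\Sigma(P,Q)$ contains numbers of both signs, then $\Sigma(Q,P)=\{0\}$.
\end{lemma}

\begin{proof}
By symmetry it suffices to rule out $\Delta_1\in\Sigma(P,Q)$ and $\Delta_2\in\Sigma(Q,P)$ with $\Delta_1>0>\Delta_2$. Suppose that
\begin{align*}
\Delta_1&=m(P,[\Y',l])-m(P,[\Y,l]), & [\Y,j]&=Q,\\
\Delta_2&=m(Q,[\X',k])-m(Q,[\X,k]), & [\X,i]&=P,
\end{align*}
for ties with movers $j$ and $i$ on disjoint sets of agents. Since $\X\ne\X'$ and $c_i(\X)=c_i(\X')$, row $i$ is nonzero in both networks. The same holds for row $j$ of $\Y$ and $\Y'$.

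For small $\eps>0$, give $i$ two allocations. The allocation \emph{in} is its row in $\X$ together with a link of weight $\eps$ to $l$. The allocation \emph{out} is its row in $\X'$, rescaled so that its centrality equals
\[
c(P)+\eps\bigl(m(P,[\Y,l])+\Delta_1/2\bigr).
\]
By~\ref{sa2}, the scaling factor exists and tends to $1$ as $\eps\to0$. Define the two allocations of $j$ in the same way, using $k$ and $\Delta_2$. Fix all other rows. The four profiles are admissible for small $\eps$, by continuity of $\rho$.

By~\ref{sa1}, the payoff of \emph{out} does not depend on the other mover. By~\ref{sa3}, if both play \emph{in}, then $i$ receives $c(P)+\eps\,m(P,[\Y,l])+o(\eps)$. If only $i$ plays \emph{in}, it receives $c(P)+\eps\,m(P,[\Y',l])+o(\eps)$. For this second expansion, bound the rescaled row $j$ between fixed multiples $1\pm s$ of its row in $\Y'$, apply monotonicity and~\ref{sa3}, and let $s\to0$ using continuity of $m$.

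Thus, for small $\eps$, agent $i$ strictly prefers \emph{out} when $j$ plays \emph{in}, and \emph{in} when $j$ plays \emph{out}. As $\Delta_2<0$, the same computation shows that $j$ strictly prefers to match $i$. This game has no equilibrium.
\end{proof}

The next lemma is the main step of the section.

\begin{lemma}\label{lem:indiff}
\thmtitle{Indifference propagates}
Suppose that every $2\times2$ game has an equilibrium. Then $\cc(\A)=\cc(\A')$ for every tie $(\A,\A')$.
\end{lemma}

\begin{proof}
Let $i$ be the mover, with rows $\w_i$ and $\w_i'$. Suppose, without loss of generality, that $c_k(\A)<c_k(\A')$ for some $k$. Then $k\ne i$, row $k$ is nonzero, and $\alpha:=c_i(\A)>0$.

\emph{A path of ties:} All rows on the segment from $\w_i$ to $\w_i'$ give admissible networks. Indeed, for $R<\infty$ and the other rows fixed, admissibility says that the first-return walks to $i$ have total weight less than $1$ in $\A/R$. This is a linear condition on row $i$.

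By~\ref{sa2} and compactness, there is a vector $\mathbf u$ of links to new sinks whose addition makes $c_i>\alpha$ on the whole segment. So $c_i\ge\alpha$ along the polygonal path through $\w_i$, $\w_i+\mathbf u$, $\w_i'+\mathbf u$ and $\w_i'$. Multiply each row on this path by the unique factor in $(0,1]$ that gives $c_i=\alpha$. The factor varies continuously, by uniqueness and compactness. We obtain a continuous path $\A(t)$, $t\in[0,1]$, from $\A$ to $\A'$, any two points of which form a tie. Put $P_t=[\A(t),i]$ and $Q_t=[\A(t),k]$.

\emph{Flat observers:} Call a rooted network $P$ \emph{flat} if $m(P,Q_t)$ is constant in $t$. The ties $(\A(s),\A(t))$ show that, for any $s$,
\begin{equation}\label{eq:flat1}
\Sigma(P,P_s)=\{0\}\ \Longrightarrow\ P\text{ is flat}.
\end{equation}
Scale up the root row of $Q_0$ slightly, to get $Q^+$ with $c(Q_0)<c(Q^+)<c(Q_1)$. Scale down the root row of $Q_1$ to get $Q^-$ with $c(Q^-)=c(Q^+)$. By continuity, some $Q=Q_{t^*}$ has this same centrality. If $P$ is flat, then~\ref{sa3} gives
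\[
m(P,Q^+)>m(P,Q)>m(P,Q^-).
\]
Hence, by~\eqref{eq:glue},
\begin{equation}\label{eq:flat2}
P\text{ is flat}\ \Longrightarrow\ \Sigma(P,Q)\text{ has both signs}.
\end{equation}

\emph{The contradiction:} Some $P_s$ is flat. For if $P_0$ is not flat, choose $s$ at which $m(P_0,Q_s)$ lies strictly between its minimum and maximum. Then $\Sigma(P_0,P_s)$ has both signs, so $P_s$ is flat by Lemma~\ref{lem:pennies} and~\eqref{eq:flat1}.

For this $s$, \eqref{eq:flat2} and Lemma~\ref{lem:pennies} give $\Sigma(Q,P_s)=\{0\}$. So $Q$ is flat by~\eqref{eq:flat1}, and $\Sigma(Q,Q)$ has both signs by~\eqref{eq:flat2}. This contradicts Lemma~\ref{lem:pennies}.
\end{proof}

We now identify the only possible feedback rule. For a row $\w_i$ and a vector $\x\ge\zero$, build a tree whose root has links of weights $w_{ij}$ to distinct children $j$. Pad child $j$ by the least amount that gives it centrality $x_j$. Let $F(\w_i,\x)$ be the centrality of the root. It depends only on the pairs $(w_{ij},x_j)$ with $w_{ij}>0$. By~\ref{sa2}, $F$ is nondecreasing in both arguments and falls strictly when a nonzero $\w_i$ is scaled down. Evaluating a feedback rule on these trees shows that $c$ is a feedback centrality if and only if
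\begin{equation}\label{eq:feedback}
c_i(\A)=F(\w_i,\cc(\A))\quad\text{for all }\A\text{ and }i.
\end{equation}

\begin{lemma}\label{lem:compare}
\thmtitle{Comparison principle}
Suppose that~\eqref{eq:feedback} holds. If $\A$ is admissible, $\x\ge\zero$, and $F(\w_k,\x)\le x_k$ for all $k$, then $\cc(\A)\le\x$.
\end{lemma}

\begin{proof}
Sinks have centrality $0$, and $x_k>0$ for every other agent $k$. We claim that $c_k(s\A)<x_k$ for all non-sinks $k$ and all $s\in[0,1)$. This holds at $s=0$. At a first $s<1$ where it fails, we would have $\cc(s\A)\le\x$, and therefore
\[
c_k(s\A)\le F(s\w_k,\x)<F(\w_k,\x)\le x_k
\]
for all non-sinks $k$, a contradiction. Now let $s\uparrow1$.
\end{proof}

\begin{theorem}\label{thm:general}
\thmtitle{Guaranteed existence characterizes feedback centralities}
For a centrality satisfying~\ref{sa1}--\ref{sa3}, the following are equivalent.
\begin{enumerate}
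\item Every game has an equilibrium.
\item Every $2\times2$ game has an equilibrium.
\item It is a feedback centrality.
\item It is mutually reinforcing.
\end{enumerate}
\end{theorem}

\begin{proof}
Claim 1 clearly implies Claim 2.

Assume Claim 2, and fix $\A$ and $i$. Take the out-neighbors $j$ of $i$ in turn. Delete the links of $j$ and pad it by the least amount that restores its centrality. Each replacement is a tie, so no centrality changes, by Lemma~\ref{lem:indiff}. At the end, the network rooted at $i$ is the tree defining $F(\w_i,\cc(\A))$. This proves Claim 3.

Assume Claim 3. Let $\A,\A'$ agree outside row $i$, with $c_i(\A)\le c_i(\A')$, and let $\x$ be the entrywise minimum of $\cc(\A)$ and $\cc(\A')$. For $k\ne i$, equation~\eqref{eq:feedback} for the two networks gives $F(\w_k,\x)\le x_k$. Also $F(\w_i,\x)\le c_i(\A)=x_i$. Lemma~\ref{lem:compare} gives $\cc(\A)\le\x\le\cc(\A')$, which is Claim 4.

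Under Claim 4, a profitable deviation strictly increases $\sum_kc_k$. A maximizer of this sum is therefore an equilibrium.
\end{proof}

Existence alone thus forces the other general conclusions that~\cite{BWT} obtained for Katz centrality.

\begin{corollary}\label{cor:all}
\thmtitle{Existence implies optimality and convergence}
Suppose that the claims of Theorem~\ref{thm:general} hold. In every game, the equilibria are exactly the profiles that maximize all centralities simultaneously, and all limit points of BRD are equilibria.
\end{corollary}

\begin{proof}
We first show that $i$ is best responding at $\A$ if and only if
\begin{equation}\label{eq:br}
F(\y,\cc(\A))\le c_i(\A)\quad\text{for all }\y\in\K_i .
\end{equation}
Sufficiency is Lemma~\ref{lem:compare}, applied to $(\y,\w_{-i})$ with $\x=\cc(\A)$. Conversely, suppose that $c_i(\y,\w_{-i})\le c_i(\A)$, and pad $\y$ until equality holds. By mutual reinforcement, the centralities are then $\cc(\A)$. Equation~\eqref{eq:feedback} and monotonicity of $F$ give the inequality in~\eqref{eq:br}.

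If $\A$ is an equilibrium, then~\eqref{eq:br} and Lemma~\ref{lem:compare} give $\cc(\A')\le\cc(\A)$ for every profile $\A'$. The converse is immediate.

Along BRD the centralities are nondecreasing and bounded, so they converge to some $\x$. Agent $i$ is best responding at any limit point of the profiles that follow its own updates. Hence $F(\y,\x)\le x_i$ for all $i$ and all $\y\in\K_i$. Every limit point of BRD has centralities $\x$, so it is an equilibrium by~\eqref{eq:br}.
\end{proof}

\section{About the Equilibria of Budget Games}

We turn to the centralities~\eqref{eq:walk}. Call $f$ of \emph{Katz type} if, for some $\delta\ge0$, $a_{k+1}=\delta a_k$ for all $k\ge2$. The coefficient $a_1$ is free because it multiplies the agent's total spending. A \emph{kernel} of a loopless digraph is a vertex set $\U$ such that a vertex lies in $\U$ if and only if it has no out-neighbor in $\U$. The directed triangle has no kernel. Deciding whether a digraph has a kernel is NP-complete, a result of Chv\'atal~\cite[Problem GT57]{GJ}.

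\begin{theorem}\label{thm:exact}
\thmtitle{Only Katz type guarantees an equilibrium}
If $f$ is of Katz type, then every budget game has an equilibrium. For every other fixed $f$, some budget game has none, and it is NP-hard to decide whether a budget game with rational budgets has one.
\end{theorem}

\begin{proof}
\emph{Katz type:} We use the contraction of~\cite{BWT}. Take $\delta=0$ if $a_2=0$, so that $\delta B_i<1$ in all cases. Let $\x\ge\zero$ solve $x_i=B_i(1+\delta\max_{j\in\mathcal N_i}x_j)$. Every feasible $\A$ satisfies $\A(\one+\delta\x)\le\x$, and hence $\sum_{k\ge1}\delta^{k-1}\A^k\one\le\x$. Therefore
\[
c_i(\A)\le a_1B_i+a_2B_i\max_{j\in\mathcal N_i}x_j .
\]
Equality holds for all $i$ when every agent spends its budget on a maximizing neighbor. That profile is an equilibrium.

\emph{Choice of constants:} Now let $f$ not be of Katz type. The sequences $(a_{k+1})_{k\ge1}$ and $(a_{k+2})_{k\ge1}$ are then linearly independent. So there are reals $g_1,\ldots,g_M$ for which $\gamma_t:=\sum_ka_{t+k}g_k$ satisfies $\gamma_1=0$ and $\gamma_2=1$. Put $\theta_t=b^{t-2}\gamma_t-1\{t=2\}$. For a small rational $b\in(0,R)$,
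\begin{equation}\label{eq:small}
\sum_{t\ge1}t\,|\theta_t|<\eps:=10^{-3}.
\end{equation}
The left side is continuous in $g_1,\ldots,g_M$, so we may make these numbers rational and keep~\eqref{eq:small}. Set $g_k=0$ for $k=0$ and $k>M$, and let $\pi_k=b^k+\eta g_k$. Choose a rational $\eta>0$ so small that all ratios $\pi_k/\pi_{k-1}$ lie in $(0,R)$.

\emph{The game:} The \emph{tail} is a path $\tau_1\to\cdots\to\tau_{M+2}$ with a self-loop at its last agent. Agent $\tau_k$ has budget $\pi_k/\pi_{k-1}$. When budgets are spent, the walk of length $k$ from $\tau_1$ has weight $\pi_k$, for every $k$. Given a loopless digraph $D$, make each vertex $i$ an agent with budget $b$. Its neighbors are itself, $\tau_1$, and its out-neighbors in $D$. All constants are independent of $D$. It therefore suffices to show that this game has an equilibrium if and only if $D$ has a kernel.

We need only consider spent budgets. Let $s_i$, $y_i$ and $p_{ij}$ be the fractions that $i$ gives to itself, to $\tau_1$ and to $j$, and put $p_i=\sum_jp_{ij}$. Regard these fractions as transition probabilities, and let $T\le\infty$ be the time at which the walk reaches $\tau_1$. Then $(\A^k\one)_i=b^k+\eta\,\E_i[b^Tg_{k-T};\,T\le k]$. Summing over $k$ gives
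\[
c_i=f(b)+\eta b^2(q_i+e_i),
\]
where $e_i=\sum_t\theta_t\PP_i(T=t)$ and
\[
q_i=\PP_i(T=2)=s_iy_i+\sum_jp_{ij}y_j .
\]
Suppose that $i$ reallocates a fraction $d$ of its budget. Coupling the two walks shows that $\PP_i(T=t)$ changes by at most $td$. By~\eqref{eq:small}, $e_i$ changes by at most $\eps d$.

\emph{Best responses:} Let $Y_i$ be the largest $y_j$ among the out-neighbors of $i$ in $D$, or $0$ if there are none. Agent $i$ can attain $q_i=q^*:=\max\{1/4,Y_i\}$. So a best response satisfies
\begin{align*}
\eps\ge q^*-q_i\ge{}&(1-p_i)(q^*-\tfrac14)+p_i(q^*-Y_i)\\
&+\tfrac14p_i(1-p_i)+\tfrac14(s_i-y_i)^2 .
\end{align*}
All four terms on the right are nonnegative. Hence every best response is of one of two kinds:
\begin{enumerate}[label=(\roman*)]
\item $p_i\le0.01$, $y_i>0.45$ and $Y_i<0.26$;
\item $p_i\ge0.99$, $y_i\le0.01$ and $Y_i>0.24$.
\end{enumerate}
At an equilibrium, the vertices of kind (i) form a kernel.

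\emph{From a kernel to an equilibrium:} Let $\U$ be a kernel. If $p_i=0$, the payoff of $i$ does not depend on the other vertices. Let $(s^*,y^*)$ maximize it under this restriction. Then $(s^*-y^*)^2\le4\eps$, so $y^*>0.45$. Let each vertex in $\U$ play $(s^*,y^*)$, and let each other vertex spend its budget on one out-neighbor in $\U$.

For $i\in\U$ we have $Y_i=0$, so a best response is of kind (i) and has $s_iy_i\ge0.249$. If it had $p_i>0$, dividing $s_i$ and $y_i$ by $1-p_i$ and dropping the other links would raise $q_i$ by at least $0.249\,p_i>\eps p_i$. So $p_i=0$, and $(s^*,y^*)$ is optimal.

For $i\notin\U$, let $d$ be the fraction not given to vertices of $\U$. Then $q_i\le d/4+(1-d)y^*$. Moving this fraction to $\U$ raises $q_i$ by at least $0.2\,d$, so a best response has $d=0$. All allocations with $d=0$ give the same law of $T$, and hence the same payoff. The profile is an equilibrium.
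\end{proof}

\begin{remark}
\thmtitle{Topologies without self-loops}
Forbidding self-loops adds exactly the cubic polynomials to the series that guarantee an equilibrium. For a cubic $f$ and spent budgets, $c_i$ is then affine in $\w_i$, so Kakutani's theorem applies.

For the converse, end the tail in a $2$-cycle with budgets $b$. Replace each arc of $D$, and the self-loop at each of its vertices, by a path of length $L\in\{2,3\}$ through new agents of budget $b$. Then $T-1$ is a multiple of $L$. The proof applies with $\gamma_1=0$ and $\gamma_{1+L}=1$, unless $a_{k+L}=\lambda_La_k$ for some $\lambda_L$ and all $k\ge2$. If this happens for both values of $L$, then either $\lambda_2=0$ and $\deg f\le3$, or $f$ is of Katz type with $\delta=\lambda_3/\lambda_2$. \remend
\end{remark}

\section{About Approximate Equilibria}

The gains from deviating in the proof of Theorem~\ref{thm:exact} are small. We now determine when they can be made arbitrarily large. Call $f$ \emph{moderate} if it is a polynomial, or if $R<\infty$ and
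\[
\sup_{n\ge1}\ \frac{\sum_{k\le2n}a_kR^k}{\sum_{k\le n}a_kR^k}<\infty .
\]
For such $f$, mixing good allocations loses only a constant factor. The proof cuts walks at their visits to $i$, as in~\cite{BWT}. It then treats short and long pieces separately, in the manner of Rosenthal-type inequalities~\cite{JS}.

\begin{lemma}\label{lem:quasi}
\thmtitle{Approximate quasiconcavity}
For each moderate $f$ there is a constant $\kappa_0$ with the following property. Fix a budget game, an agent $i$ and $\w_{-i}$. If finitely many allocations each give $c_i\ge\alpha>0$, then every convex combination of them gives $c_i\ge\alpha/\kappa_0$.
\end{lemma}

\begin{proof}
\emph{Polynomials:} Let $d=\deg f$. Cut each walk from $i$ before every step that starts at $i$, and group the walks by the sequence of lengths of their pieces. This writes $c_i$ as a sum of fewer than $2^d$ terms. Each term is a product of at most $d$ linear forms in $\w_i$ with nonnegative coefficients.

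Assign to each given allocation a term that is at least $2^{-d}\alpha$ there. The allocations assigned to some term carry total weight at least $2^{-d}$ in the combination. That term is log-concave, so it is at least $2^{-d}\alpha$ at their weighted average $\bar\y$. The combination dominates $2^{-d}\bar\y$. Hence $\kappa_0=2^{d(d+1)}$ suffices.

\emph{Finite radius:} Rescale so that $R=1$. Let $S(n)=\sum_{k\le n}a_k$, and interpolate linearly on $[0,\infty)$. As $a_1>0$ and $f$ is moderate, there is $C\ge2$ with $S(2t)\le CS(t)$ for all real $t\ge0$. With $\gamma=\log_2C$, this gives
\begin{equation}\label{eq:double}
S(xt)\le C(1+x)^\gamma S(t),\qquad x,t\ge0 .
\end{equation}
Start a walk at $i$ that moves according to the substochastic matrix $\A$ and dies with the remaining probability. If $L$ is its number of steps, then $c_i=\E S(L)$.

An \emph{excursion} starts at $i$ and ends on return to $i$ or at death. Generate the walk from an infinite i.i.d.\ sequence of excursions with lengths $\xi_1,\xi_2,\ldots$, stopped at the first fatal one. Call its index $N$, and let $\phi>0$ be the probability that an excursion is fatal. For $\ell>0$ define
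\[
\psi(t)=\begin{cases}t/\ell,&t\le\ell,\\ S(t)/S(\ell),&t\ge\ell,\end{cases}
\]
and $\Psi=\E\sum_{n\le N}\psi(\xi_n)=\E\psi(\xi_1)/\phi<\infty$. The law of one excursion is affine in $\w_i$. So the allocations with $\Psi>1$ form a convex set. We show that, for some $C_1\ge1$ depending only on $C$,
\begin{align}
\Psi\le1\ &\Longrightarrow\ c_i\le C_1S(\ell),\label{eq:up}\\
\Psi>1\ &\Longrightarrow\ c_i\ge S(\ell)/(9C).\label{eq:low}
\end{align}
Since $\alpha\le\sup S$, we can choose $\ell$ with $S(\ell)=\alpha/(2C_1)$. By~\eqref{eq:up}, all the given allocations then have $\Psi>1$. So does their combination, and~\eqref{eq:low} gives $\kappa_0=18CC_1$.

\emph{Proof of~\eqref{eq:up}:} Let $Z=\sum_{n\le N}\min\{1,\xi_n/\ell\}$. Then $\E Z\le1$, so the running sum reaches $2$ with probability at most $1/2$. It is less than $3$ when it first does so. Restarting at that point gives $\PP(Z\ge3r)\le2^{-r}$ for all integers $r\ge0$. Since $L\le Z\max\{\ell,\xi_1,\ldots,\xi_N\}$, \eqref{eq:double} yields
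\[
S(L)\le CS(\ell)(1+Z)^\gamma\Bigl(1+\sum_{n\le N}\psi(\xi_n)\Bigr).
\]
Let $Z_{<n}$ be the sum of the first $n-1$ terms of $Z$, and let $Z'$ be an independent copy of $Z$. By independence of the excursions,
\begin{align*}
&\E\Bigl[(1+Z)^\gamma\sum_{n\le N}\psi(\xi_n)\Bigr]\\
&\quad\le\E\psi(\xi_1)\sum_n\E\bigl[(2+Z_{<n}+Z')^\gamma;\,N\ge n\bigr]\\
&\quad=\Psi\sum_n\E\bigl[(2+Z_{<n}+Z')^\gamma;\,N=n\bigr].
\end{align*}
This is at most $\E(2+Z+Z')^\gamma$, which the tail estimate bounds in terms of $\gamma$ alone.

\emph{Proof of~\eqref{eq:low}:} Let $\Omega$ be the event that the running sum of the $\psi(\xi_n)$ reaches $1/2$ at some $n\le N$. On $\Omega$, let $\sigma$ be the first such index and $Y$ the sum at that index. Put $x=\E[Y;\Omega]$, so that $\PP(\Omega)\le2x$. Restarting after $\sigma$ gives $\Psi\le\frac12+x+2x\Psi$. As $\Psi>1$, this forces $x\ge1/6$.

On $\Omega$ we have $Y\le\frac12+\psi(\xi_\sigma)$. If $\xi_\sigma\ge\ell$, then $Y\le\frac32S(L)/S(\ell)$. Otherwise the first $\sigma$ excursions are all shorter than $\ell$, so $L\ge\ell/2$ and $Y\le\frac32\le\frac32CS(L)/S(\ell)$. Taking expectations gives $\frac16\le\frac32Cc_i/S(\ell)$.
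\end{proof}

If $f$ is not moderate, a suitable budget makes one range of walk lengths dominate all others.

\begin{lemma}\label{lem:peak}
\thmtitle{A sharp peak}
Let $f$ not be moderate, and let $J\ge1$. There are $z\in(0,R)$, an integer $N\ge J$ and $\nu\ge J/4$ such that, with $b=e^{-\nu/N}$ and $S(n)=\sum_{k\le n}a_kz^k$,
\begin{align}
H(n):=\frac{S(n)b^n}{S(N)b^N}&\le e^{-\nu(\sqrt{n/N}-1)^2},\quad n\ge1,\label{eq:peak}\\
f(bz)&\le(4\nu+4)S(N)b^N.\label{eq:base}
\end{align}
\end{lemma}

\begin{proof}
There are $n_0\ge J$ and $z\in(0,R)$ with $S(2n_0)\ge e^JS(n_0)$. For $R<\infty$, use the definition and take $z$ close to $R$. For $R=\infty$, take $k\ge2J$ with $a_k>0$, put $n_0=\lceil k/2\rceil$, and let $z$ be large.

Since $S$ is bounded, $\ln S(n)-\frac J2\sqrt{n/n_0}$ has a maximizer $N\ge1$. Its value at $2n_0$ exceeds $\ln S(n_0)$, so $N>n_0$. Put $\nu=\frac J4\sqrt{N/n_0}$. Maximality gives
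\[
\ln\frac{S(n)}{S(N)}\le2\nu\bigl(\sqrt{n/N}-1\bigr),
\]
and subtracting $\nu(n/N-1)$ gives~\eqref{eq:peak}. In particular $H\le1$, and $H(n)\le e^{-\nu n/(4N)}$ for $n>4N$. So $\sum_nH(n)\le4N+4N/\nu$. Finally, $f(bz)=(1-b)\sum_nS(n)b^n$ and $1-b\le\nu/N$, which gives~\eqref{eq:base}.
\end{proof}

\begin{theorem}\label{thm:approx}
\thmtitle{Approximate equilibria characterize moderate series}
If $f$ is moderate, there is $\kappa$ such that every budget game has a $\kappa$-equilibrium. Otherwise, for every $\kappa\ge1$, there is a budget game with no $\kappa$-equilibrium in which only three agents have more than one neighbor.
\end{theorem}

\begin{proof}
\emph{Moderate $f$:} Browder's theorem~\cite{Browder} states that a correspondence $\Gamma$ from a nonempty compact convex set to itself has a fixed point if its values are nonempty and convex and each set $\{x: y\in\Gamma(x)\}$ is relatively open. We apply it to the profiles with spent budgets. Let $\Gamma_i(\A)$ be the convex hull of the spending allocations that give $i$ more than half its best response payoff against $\w_{-i}$. By continuity, $\Gamma=\prod_i\Gamma_i$ meets the hypotheses. By Lemma~\ref{lem:quasi}, a fixed point is a $2\kappa_0$-equilibrium.

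\emph{The game for other $f$:} Put $\theta=1/(4\kappa)$ and $\Lambda=\theta^{-2}$. Choose an integer $M$ with $(1-\theta)^M<\theta^3$. Let $G=M+2$ and $\lambda_r=G^4+G^r$ for $r=0,1,2,3$. Apply Lemma~\ref{lem:peak} with a large $J$, and put $h=\lfloor N/(2G^5)\rfloor\ge1$. Replacing $a_k$ by $a_kz^k$ only rescales budgets, so we assume $z=1<R$.

The three strategic agents are $1,2,3$, in cyclic order. Agent $j$ has three neighbors. They begin a closed path of length $h\lambda_j$ back to $j$ (its \emph{loop}), a path of length $h\lambda_0$ to $j+1$ (its \emph{bridge}), and a private tail. These paths use distinct new agents. All agents outside the tails have budget $b$. Let $s_j,p_j,y_j$ be the fractions that $j$ spends on its loop, bridge and tail.

Define $\omega_1=1$, $\omega_2=\Lambda$, and the target times
\[
T_{j1}=1+hM\lambda_j,\qquad T_{j2}=T_{j1}+h\lambda_0 .
\]
Both are at most $N/2$, because $\lambda_0+M\lambda_j<G^5$. For $r=1,2$, put $k_{jr}=N-T_{jr}$ and
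\[
\zeta_{jr}=\omega_r\,b^{k_{jr}}e^{\nu/2}/(1+\Lambda).
\]
Then $\zeta_{j1}+\zeta_{j2}\le1$. The tail of $j$ is a path of $k_{j1}$ agents, with budgets chosen so that its walk of length $k\in[1,k_{j1}]$ has weight $\sum_r\zeta_{jr}1\{k\le k_{jr}\}$. These budgets lie in $(0,1]$. The path ends at one more agent, which has a self-loop and budget $f(b)/f(1)$.

\emph{Payoffs:} Consider the random walk from $i\in\{1,2,3\}$ defined by the fractions. Suppose that it enters the tail of $j$ at time $T$. Walks that make between $1$ and $k_{j1}$ steps in that tail contribute
\[
b^T\sum_r\zeta_{jr}\bigl(S(T+k_{jr})-S(T)\bigr)
\]
to $c_i$, conditionally on this event. The subtracted part is at most $f(b)$. Shorter walks contribute at most $f(b)$, also when no tail is entered. Longer walks contribute at most $f(b)$, by the choice of the last budget. Put
\[
u_i=\frac{(1+\Lambda)e^{-\nu/2}}{S(N)b^N}\,c_i .
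\]
By~\eqref{eq:base}, uniformly over profiles as $J\to\infty$,
\[
u_i=\E_i\Bigl[\sum_r\omega_rH(N+T-T_{jr});\,T<\infty\Bigr]+o(1).
\]
The difference $T-T_{jr}$ is a multiple of $h$, and $h/N\ge1/(4G^5)$. So by~\eqref{eq:peak}, $H(N+T-T_{jr})=1\{T=T_{jr}\}+o(1)$, again uniformly.

Suppose that the walk enters a tail at one of its target times, after $n_0$ bridges and $n_l$ loops at each agent $l$. Then $\sum_{l=0}^3n_l\lambda_l<G^5$, so $\sum_ln_l<G$. The last four digits of $\sum_ln_l\lambda_l$ in base $G$ are therefore $n_3,n_2,n_1,n_0$. Hence the tail of $j$ is entered at time $T_{j1}$ only by starting at $j$ and taking its loop $M$ times. It is entered at time $T_{j2}$ only by starting at $j-1$, crossing the bridge, and then taking the loop of $j$ exactly $M$ times.

Let $\alpha^*=\max_{s\in[0,1]}s^M(1-s)$ and $\alpha_i=s_i^My_i/\alpha^*$. For large $J$ we conclude that $|u_i/\alpha^*-v_i|\le\theta$ at every profile with spent budgets, where
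\[
v_i=\alpha_i+\Lambda p_i\alpha_{i+1}.
\]

\emph{No $\kappa$-equilibrium:} Agent $i$ can attain $v_i=V_i:=\max\{1,\Lambda\alpha_{i+1}\}$. A $\kappa$-equilibrium therefore has $v_i+\theta\ge(V_i-\theta)/\kappa$, which implies
\begin{equation}\label{eq:ring}
\alpha_i+\Lambda p_i\alpha_{i+1}\ge2\theta V_i,\qquad i=1,2,3.
\end{equation}
Call $i$ \emph{active} if $\alpha_i\ge\theta$. Since $\alpha_i\le(1-p_i)^{M+1}$, the inequality $p_i\ge\theta$ implies $\alpha_i<\theta^3$.

If $i+1$ is active, then $V_i=\Lambda\alpha_{i+1}\ge1/\theta$, so $\alpha_i\le1\le\theta V_i$. By~\eqref{eq:ring}, $p_i\ge\theta$, and $i$ is inactive.

If $i+1$ is inactive, then~\eqref{eq:ring} for $i+1$ gives $p_{i+1}\ge\theta$. So $\Lambda\alpha_{i+1}<\theta$, and~\eqref{eq:ring} for $i$ shows that $i$ is active.

Activity would thus alternate around a cycle of length three, which is impossible.
\end{proof}

Under BRD, all budgets are spent once every agent has moved. In the games just constructed, from then on there is always an agent that can multiply its centrality by more than $\kappa$.

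\section{Examples}\label{sec:examples}

\subsubsection*{Walk-based measures}
If $a_2>0$, then~\eqref{eq:walk} is an influence measure, with
\[
m([\X,i],[\Y,l])=\sum_{r,s\ge0}a_{r+s+1}(\X^r)_{ii}(\Y^s\one)_l .
\]
It is a feedback centrality exactly when it is a multiple of a Katz centrality. To see necessity, consider an agent with a unit link to a path whose partial products $\pi_1,\ldots,\pi_n$ are arbitrary positive numbers. Feedback requires $\sum_ka_{k+1}\pi_k$ to be a function of $\sum_ka_k\pi_k$. So $a_{k+1}=\delta a_k$ for all $k\ge1$.

\subsubsection*{Decay and cascades}
Weighted decay centrality sums, over $j\ne i$, the largest product of weights along a simple path from $i$ to $j$. Cascade influence is the expected number of other agents reached from $i$ when links work independently with probabilities $1-e^{-w_{jk}}$. Both satisfy~\ref{sa1}--\ref{sa3} with $R=\infty$ and $m(P,Q)=1+c(Q)$.

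Neither is a feedback centrality. With unit weights, an agent on a $2$-cycle and the first agent of a two-link path have neighbors of equal centrality, but their own centralities differ. So each measure has a $2\times2$ game without an equilibrium.

\subsubsection*{Total communicability}
Let $f(z)=e^z-1$. In the proof of Theorem~\ref{thm:exact}, take $(g_1,g_2)=(24,-72)$. Then $\gamma_t=24(t-1)/(t+2)!$, and~\eqref{eq:small} holds for $b=1/2000$. With $\eta=b^2/144$, the tail budgets are
\[
b+b^2/6,\qquad 3b/(6+b),\qquad 2b,\qquad b .
\]
The directed triangle now gives a seven-agent budget game without an equilibrium. This $f$ is not moderate, so no approximation factor is guaranteed either. By contrast, diffusion centrality with horizon at least $3$, and the weights $a_k=k^s$ for real $s\ne0$, are moderate but not of Katz type. They guarantee approximate equilibria but not exact ones.

\section{Conclusion}

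Among influence measures satisfying~\ref{sa1}--\ref{sa3}, guaranteed existence of equilibria is equivalent to the feedback form and to mutual reinforcement. In budget games, the walk-based centralities with $a_1>0$ fall into three classes. Those of Katz type guarantee exact equilibria, the other moderate ones guarantee only constant-factor equilibria with spent budgets, and the rest guarantee neither. Our results do not cover measures that depend on incoming links, or links that benefit both endpoints. The PageRank game~\cite{CCCF} shows that a potential function can also secure existence there, and a characterization for such measures remains open.

\end{document}
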